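# Restless Bandits with Average Reward: The Virtual State Cannot Be Compressed

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory the arms of an average-reward restless bandit need when each decides locally whether to ask for activation. The Follow-the-Virtual-Advice (FTVA) policy of Hong, Xie, Chen and Wang stores a simulated copy of each arm's state. With $N$ arms, it has an $O(1/\sqrt N)$ optimality gap however ties among the requests are broken.

We show that this copy cannot be compressed. For any $\gamma<1/2$ and all large even $n$, we construct an $n$-state arm on which every such local policy with at most $\gamma n$ memory states has gap $\Omega(1/\log N)$ under some tie-breaking rule. The bound is tight: a policy with a clock and no memory attains it. It holds even if the rule must choose 99% of the overruled arms uniformly at random. In contrast, when tie-breaking is exactly uniform, one bit per arm gives an $O(1/\sqrt N)$ gap on every aperiodic unichain instance, without a synchronization or global attractor assumption.

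## 1 Introduction

A restless bandit (RB) [Whi88] consists of $N$ Markov decision processes, called arms, of which a fixed fraction must be activated at each step. We consider the long-run average reward per arm. Exact optimization is intractable in general [PT99], so policies are compared by how fast their *optimality gap* vanishes as $N$ grows.

**Prior work and the virtual state.** The classical guarantees for index and priority policies assume that the mean-field dynamics have a global attractor [WW90, Ver16, GGY23]. Hong, Xie, Chen and Wang [HXCW23] dispensed with this assumption by introducing FTVA. Each arm simulates a virtual copy of itself under an optimal single-armed policy and requests the copy's action. A scheduler then overrules just enough requests to meet the budget. Under a synchronization assumption (SA), the gap is $O(1/\sqrt N)$.

FTVA has two distinctive features. The arms compute their requests locally, and the guarantee holds whichever requests the scheduler overrules. In exchange, every arm stores a second state.

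Later work has weakened the assumptions and improved the rates [HXCW24a, HXCW24b, GA24, GN24, HZX+26]. These policies each give up one of the two features. They either read the empirical distribution of the arms or, like the ID policy of [HXCW24a], prescribe the tie-breaking order. The effect of tie-breaking on FTVA was itself left for future study in [HXCW23, Appendix G.1]. This leads to two questions:

1. Does the guarantee of FTVA need a full virtual state, or would a short summary do?
2. Does the answer change when ties are broken uniformly at random?

| Paper | Policy | Memory states | Tie-breaking | Optimality gap | Conditions |
|---|---|---|---|---|---|
| [HXCW23] | FTVA | $n$ | any | $O(1/\sqrt N)$ | unichain and SA |
| [HXCW24a] | ID policy | $1$ | fixed order of arms | $O(1/\sqrt N)$ | aperiodic unichain |
| This paper | Back-Off | $2$ | uniform | $O(1/\sqrt N)$ | aperiodic unichain |
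| This paper | every request policy | $\le\gamma n$, $\gamma<1/2$ | worst nearly uniform rule | $\Omega(1/\log N)$, tight | one instance meeting all these conditions |

*Table 1: Memory, tie-breaking and optimality gap for arms with $n$ states.*

**Our contributions.** We answer both questions for *request policies*, the class of policies with the architecture of FTVA. Each arm may run its own randomized automaton and may know its identity, the time, the model and $N$.

Our main result, Theorem 1, shows that FTVA's memory is optimal to within two bits. On our instance, FTVA uses $\log_2 n$ bits per arm and has gap $O(1/\sqrt N)$. With $\log_2 n-2$ bits, the best gap that can be guaranteed is $\Theta(1/\log N)$, the same order as with no memory. The number of arms needed for a gap of $g$ therefore rises from $O(1/g^2)$ to $e^{\Theta(1/g)}$. To our knowledge, this is the first lower bound on per-arm memory for average-reward RBs.

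The lower bound needs only a slight departure from uniform tie-breaking. Theorem 2 shows that some departure is essential: under the uniform rule, a single bit can replace the virtual state.

**Intuitions.** Overruling an arm changes what it would like to request later, and so perturbs the future demand. FTVA cancels this perturbation exactly, because the virtual copy keeps making the original requests. An arm that forgets where it was cannot do this. A scheduler can then choose its victims so that their errors add up. The excess demand grows from order $\sqrt N$ to order $N$ in $O(\log N)$ steps. Uniform tie-breaking behaves differently. It thins the oversubscribed side proportionally, which moves the remaining arms closer to equilibrium in $\chi^2$ distance.

**Other related work.** The closest lower bounds for RBs are of order $1/\sqrt N$. They concern the distance to the LP bound on locally unstable instances [HXCW24b], and LP-based policies on degenerate finite-horizon instances [YWY24]. Lower bounds in terms of memory are known for load balancing [GTZ20].

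The set-expansion policy of [HXCW24a] also labels each arm with one bit, but updates the labels centrally. Our Back-Off policy can be seen as a local counterpart, and its analysis borrows a quadratic Lyapunov function from that paper. The stabilizing effect of uniform tie-breaking is in the spirit of the passivity results of Bušić and Meyn [BM14].

**Paper organization.** Section 2 defines the model, and Section 3 constructs the hard instance. Section 4 states the main theorem. Section 5 treats uniform tie-breaking, and Section 6 concludes. Full proofs are in the appendices.

## 2 Problem Setup

Each of the $N$ arms has a finite state space $\mathbb S$, actions $\{0,1\}$, transition kernel $P(s,a,s')$ and reward $r(s,a)$. Given the actions, the arms move independently. The states and actions are denoted by $S_i(t)$ and $A_i(t)$. They must satisfy $\sum_iA_i(t)=\alpha N$, where $\alpha\in(0,1)$ and $\alpha N$ is an integer. The value of a policy $\pi$ is

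$$V_N^\pi=\liminf_{t\to\infty}\frac1{Nt}\sum_{j<t}\sum_{i=1}^N\mathbb E\big[r(S_i(j),A_i(j))\big].$$

Its optimality gap is $V_N^*-V_N^\pi$, where $V_N^*$ is the optimum over all policies, including centralized ones.

A stationary single-armed policy $\bar\pi$ is *feasible* if it activates the arm a fraction $\alpha$ of the time. We write $V_1^{\bar\pi}$ for its average reward. An optimal feasible policy $\bar\pi^*$, obtained from the LP relaxation, satisfies $V_1^{\bar\pi^*}\ge V_N^*$ [HXCW23, Section 3.1]. SA asks that an arm copying the actions of another arm run by $\bar\pi$ meet that arm in finite expected time.

**Definition 1 (Request policy).** In a request policy with $M$ memory states, arm $i$ holds a memory $W_i(t)\in\{1,\dots,M\}$. Each step has three stages.

1. Arm $i$ draws a request $\widehat A_i(t)\in\{0,1\}$ from a distribution determined by $(i,t,S_i(t),W_i(t))$.
2. Let $D(t)=\sum_i\widehat A_i(t)-\alpha N$ be the *excess*. The oversubscribed side is request $1$ if $D(t)>0$ and request $0$ if $D(t)<0$. The scheduler *overrules* $|D(t)|$ arms on that side by giving them the opposite action. It grants all other requests.
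3. After the transition, arm $i$ draws $W_i(t+1)$ from a distribution determined by $(i,t,S_i(t),W_i(t),\widehat A_i(t),A_i(t),S_i(t+1))$.

The arms use independent randomness. The distributions may depend on $N$ and on the instance.

FTVA is a request policy with $M=|\mathbb S|$. Its memory is the virtual state, which starts in the stationary law of $\bar\pi^*$, and its request is drawn from $\bar\pi^*(\cdot\mid W_i(t))$. If $(W_i(t),\widehat A_i(t))=(S_i(t),A_i(t))$, it sets $W_i(t+1)=S_i(t+1)$. Otherwise it draws $W_i(t+1)$ independently from $P(W_i(t),\widehat A_i(t),\cdot)$.

**Definition 2 (Biased tie-breaking).** A tie-breaking rule selects the overruled arms. It may be randomized and may depend on the whole history, including the memories. It is *$\theta$-biased* if at each step it chooses at most $\theta|D(t)|$ arms by hand and draws the rest uniformly from the remaining arms on the oversubscribed side.

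Thus $\theta=0$ is the uniform rule, and $\theta=1$ allows every rule.

## 3 A hard instance for short memories

### 3.1 Constructing the instance

Let $n=2m$ be large, and put

$$k=\lfloor\ln m\rfloor,\qquad L=k^4,\qquad \varepsilon=\frac1{2L^2}.$$

Fix signs $\xi_1,\dots,\xi_m\in\{\pm1\}$ such that

$$\Big|\sum_{u=1}^L\xi_{x+u}\,\xi_{x'+u}\Big|\le k^3\qquad\text{for all }1\le x<x'\le m-L.\tag{1}$$

A uniformly random sequence has this property with high probability. For fixed $x<x'$, the products are independent fair signs, since each contains a new factor. Hoeffding's inequality bounds the failure probability for one pair by $2e^{-k^2/2}$, and there are at most $e^{2k+2}$ pairs.

We give action $1$ the sign $+1$ and action $0$ the sign $-1$. The instance $\mathcal I_n$ has $\alpha=1/2$ and state space $\{1,\dots,m\}\times\{\pm1\}$, which we picture as two tracks. In state $(x,z)$, the *correct* action is the one with sign $z\xi_x$.

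- The correct action earns reward $1$, and the wrong action earns $0$.
- If the action is correct and $x<m$, the arm advances to $(x+1,z)$ with probability $1-\varepsilon$.
- In every other case, the state is *redrawn* uniformly from all $n$ states.

All transition probabilities are at least $\varepsilon/n$. Hence every single-armed policy is irreducible and aperiodic, and satisfies SA. The policy $\bar\pi^*$ that always acts correctly earns $1$. It is feasible by the symmetry $z\mapsto-z$.

### 3.2 Discussion on the instance and the role of memory

For $b=\pm1$, let $\mathbb S^b$ consist of the $m-L$ states with $x\le m-L$ whose correct action has sign $b$. The *itinerary* of $s=(x,z)\in\mathbb S^b$ is

$$F_s=(z\xi_{x+1},\dots,z\xi_{x+L}).$$

An undisturbed arm in state $s$ will most likely want these $L$ actions next. By (1),

$$|\langle F_s,F_{s'}\rangle|\le k^3\qquad\text{for distinct }s,s'\in\mathbb S^b.\tag{2}$$

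In particular, two such itineraries differ in at least $L/3$ positions.

A wrong action erases the real state. The arm can then carry out its old itinerary only if its memory identifies that itinerary. There are almost $n/2$ itineraries on each side, which explains the threshold in Theorem 1.

## 4 Theoretical result on optimality gap

**Theorem 1.** *Fix $\gamma\in(0,1/2)$ and $\theta\in(0,1]$. For every sufficiently large even $n$ there are constants $c,C,N_0>0$ such that the following hold on $\mathcal I_n$, for all even $N\ge N_0$ and all initial states.*

*(a) For every request policy with at most $\gamma n$ memory states, there is a $\theta$-biased tie-breaking rule under which its optimality gap is at least $c/\log N$.*

*(b) Some request policy with one memory state has optimality gap at most $C/\log N$ under every tie-breaking rule.*

*(c) FTVA, with $n$ memory states, has optimality gap at most $C/\sqrt N$ under every tie-breaking rule.*

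Part (c) is Theorem 1 of [HXCW23] applied to $\mathcal I_n$ and is included for comparison. Part (a) does not restrict centralized policies, or policies that choose their own tie-breaking. The required $n$ is very large, and we have not optimized it.

**Proof sketch.** The full proof is in Appendix A. To first order, the excess obeys

$$e(t)=e^0(t)+\sum_{j<t}|e(j)|\,h_j(t-j).\tag{3}$$

Here $e^0$ is the mean excess if nobody is overruled, and $h_j$ is the mean effect of overruling one arm at time $j$. The policy controls $e^0$ and much of $h_j$, and may use both to cancel the scheduler's efforts.

We defeat all such cancellations with a random sign sequence $\sigma$. Limited memory forces many states to be poorly simulated. Among them, the scheduler can nearly always find one whose effect is strongly correlated with the next $L$ signs. The term $e^0(t)$, and all effects older than $L$ steps, are independent of $\sigma_t$. Averaging over $\sigma$ then shows that some sequence of choices triples the excess in bounded time.

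A coupling transfers this growth to the real system. Repeating it causes $\Omega(N)$ wrong actions in expectation every $O(\log N)$ steps.

## 5 Restless bandits with uniform tie-breaking

We now return to a general finite arm and a general $\alpha$, and take $\theta=0$. Simply requesting the action that $\bar\pi^*$ prescribes for the real state can fail here, as the simulations in [HXCW23, Section 3.3] show. One bit repairs it.

**Problem setup.** Let $\bar\pi$ be feasible. Suppose that its transition matrix $\bar P$ is an aperiodic unichain, with stationary law $\mu$. This is the assumption of [HXCW24a], and it covers instances that violate SA. Define

$$Q=\alpha P(\cdot,1,\cdot)+(1-\alpha)P(\cdot,0,\cdot).$$

Entrywise, $Q\ge\min(\alpha,1-\alpha)\bar P$. So the columns of $Q^t$ indexed by the support of $\mu$ are positive for large $t$. Hence $Q$ converges geometrically to a unique stationary law $\nu$, which is positive on that support. Put $\phi(s)=\mu(s)/\nu(s)$ on the support of $\mu$, and $\phi(s)=0$ elsewhere.

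**Our policy.** In Back-Off$(\bar\pi)$, each arm is either *engaged* or *resting*, and all arms start resting. The policy has one parameter $\zeta\in(0,1/\max_s\phi(s)]$.

> **Algorithm 1: Back-Off, one step of one arm**
>
> 1. If engaged, draw the request from $\bar\pi(\cdot\mid S_i(t))$. If resting, request action $1$ with probability $\alpha$.
> 2. If overruled, become resting.
> 3. Observe $S_i(t+1)$. If resting, become engaged with probability $\zeta\phi(S_i(t+1))$.

The policy does not use the arm's identity, the time or $N$.

**Conversion loss and optimality gap.**

**Theorem 2.** *Let $\bar\pi$ be feasible and induce an aperiodic unichain. For every sufficiently small $\zeta>0$ there is a constant $C$ such that, under uniform tie-breaking and from any initial states,*

$$V_1^{\bar\pi}-V_N^{\text{Back-Off}(\bar\pi)}\le\frac C{\sqrt N}\qquad\text{for all }N.$$

*If $\bar\pi$ is optimal, the optimality gap obeys the same bound.*

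Theorem 2 applies to $\mathcal I_n$. On that instance, then, an $O(1/\sqrt N)$ guarantee takes at most one bit under the uniform rule, and more than $\log_2n-2$ bits under $\theta$-biased rules.

**Proof sketch.** The full proof is in Appendix B. Removing engaged arms uniformly from the oversubscribed side decreases their $\chi^2$ deviation from $\mu$. Step 3 is rejection sampling, so returning arms have approximately law $\mu$. Together these facts give a Lipschitz Lyapunov function that contracts everywhere under the mean-field dynamics.

## 6 Conclusion

Among request policies, FTVA's indifference to tie-breaking requires essentially all of its memory. Below half as many memory states, the guarantee on our instance falls from $1/\sqrt N$ to $1/\log N$. Exactly uniform tie-breaking reduces the requirement to at most one bit.

We have not settled the range between $n/2$ and $n$ memory states. We also do not know whether another instance forces a constant gap, or whether a fixed priority order on states suffices for the lower bound.

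# Appendices

## A Proofs for biased tie-breaking

### A.1 Overview

Fix a request policy with $M\le\gamma n$ on $\mathcal I_n$. We take $n$ large in terms of $\gamma$ and $\theta$, and then $N$ large in terms of all three. No constant below depends on the policy. Put

$$\beta=\frac{1-2\gamma}{48},\quad \rho=\frac\theta2,\quad T=L^3,\quad H=T+L,\quad \kappa=\frac{\beta\varepsilon}{4n},\quad \eta=(4T)^{-T-1},$$

$$\delta=\min\Big\{\frac\varepsilon8,\ \frac{\kappa}{2L^2(H+2)},\ \frac{\eta\kappa^2}{36T^2}\Big\}.$$

Let $J(t)$ be the number of arms that request their wrong action at time $t$. Call time $t$ a *crisis* if $J(t)+|D(t)|\ge\delta N$. We will produce a crisis with constant probability every $O(\log N)$ steps.

Lemma 1 finds poorly simulated states. Lemmas 2 and 3 use them to amplify the recursion (3). Lemma 4 transfers the amplification to the real system, and Lemma 5 supplies the initial excess.

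Throughout, $\sigma_1,\sigma_2,\dots$ are independent fair signs, $\circ$ is the coordinatewise product, and $\operatorname{sgn}0=+1$. We use the bounded differences inequality [McD89]: if flipping one sign changes $f(\sigma_1,\dots,\sigma_L)$ by at most $2$, then for $x\ge0$,

$$\max\big\{\mathbb P(f-\mathbb Ef\ge x),\ \mathbb P(f-\mathbb Ef\le-x)\big\}\le e^{-x^2/(2L)}.\tag{4}$$

### A.2 Forgetting and amplification

**Lemma 1 (Forgetting).** *For each time $t$ and sign $b$, the policy determines a set $I_t^b\subseteq\mathbb S^b$ with $|I_t^b|\ge\beta m$ and, for each $s\in I_t^b$, a set $G_t(s)$ of at least $\beta N$ arms, with the following property. Suppose an arm in $G_t(s)$ takes its wrong action at time $t$ and is then run with all requests granted. Whatever its past, its next $L$ requests differ from $F_s$ in at least $\beta L$ positions in expectation.*

*Proof.* Start arm $i$ at time $t+1$ in state $y$ with memory $w$, and grant all its requests. Let $\Delta_i(y,w,s)$ be the expected Hamming distance between $F_s$ and the signs of its first $L$ requests.

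Itineraries of states in $\mathbb S^b$ are at distance at least $L/3$ from one another. So for each $(i,y,w)$, at most one $s\in\mathbb S^b$ has $\Delta_i(y,w,s)<L/6$. For each $(i,y)$, at least $m-L-M\ge24\beta m$ states therefore have $\min_w\Delta_i(y,w,s)\ge L/6$.

Define $\Delta_i(s)=\frac1n\sum_y\min_w\Delta_i(y,w,s)$. A wrong action makes the next state uniform, so $\Delta_i(s)$ is a lower bound on the expected distance in the statement.

The numbers $\Delta_i(s)$ lie in $[0,L]$, and their average over $(i,s)$ is at least $4\beta L$. Hence at least a $3\beta$ fraction of the pairs have $\Delta_i(s)\ge\beta L$. Put $G_t(s)=\{i:\Delta_i(s)\ge\beta L\}$. Then at least a $2\beta$ fraction of $\mathbb S^b$ has $|G_t(s)|\ge\beta N$. These states form $I_t^b$. ∎

Call a finite family $\mathcal H$ of sequences $h:\{1,2,\dots\}\to[-1,1]$ *steerable* if

$$\mathbb P\Big(\max_{h\in\mathcal H}\sum_{u=1}^L\sigma_uh(u)<2\Big)\le L^{-5}.$$

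**Lemma 2 (Steering).** *Let $I\subseteq\mathbb S^b$ with $|I|\ge\beta m$, and let $v\in[-1,1]^L$. For each $s\in I$, let $p_s\in[0,1]^L$ satisfy $\|p_s\|_1\ge\beta L$, and let $h_s$ be a sequence in $[-1,1]$ with*

$$\sum_{u=1}^L\big|h_s(u)-v(u)+\rho F_s(u)p_s(u)\big|\le1.$$

*Then $\{h_s:s\in I\}$ is steerable.*

*Proof.* We combine a second moment bound with concentration, as in [Fri90]. Let $\Gamma(\sigma)=\max_{s\in I}\langle F_s\circ p_s,\sigma\rangle$ and $\omega=(2k^3)^{-1/2}$.

Define a law $\mathbb Q$ on $\{\pm1\}^L$ as follows. Draw $s$ uniformly from $I$, and then draw independent signs with means $\omega F_s(u)$. The density of $\mathbb Q$ with respect to the uniform law is

$$R(\sigma)=\frac1{|I|}\sum_{s\in I}\prod_{u=1}^L\big(1+\omega F_s(u)\sigma_u\big).$$

By (2) and $m\ge e^k$,

$$\mathbb ER^2\le\frac1{|I|^2}\sum_{s,s'\in I}e^{\omega^2\langle F_s,F_{s'}\rangle}\le\frac{e^{k/2}}{\beta m}+e^{1/2}\le2.$$

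Under $\mathbb Q$ and given $s$, the variable $\langle F_s\circ p_s,\sigma\rangle$ has mean at least $\beta\omega L$ and variance at most $L$. By Chebyshev's inequality, the event

$$\Gamma\ge\beta\omega L/2=\beta\sqrt{kL/8}$$

has $\mathbb Q$-probability at least $1-8/(\beta^2k)\ge1/2$. By Cauchy–Schwarz, its probability under the uniform law is at least $1/8$.

Since $e^{-9/2}<1/8$, inequality (4) forces

$$\mathbb E\Gamma\ge\beta\sqrt{kL/8}-3\sqrt L\ge\tfrac\beta4\sqrt{kL}.$$

Two more applications of (4) give

$$\mathbb P\Big(\Gamma(-\sigma)<\tfrac\beta8\sqrt{kL}\Big)\le e^{-\beta^2k/128},\qquad \mathbb P\Big(\langle v,\sigma\rangle<-\tfrac{\rho\beta}{16}\sqrt{kL}\Big)\le e^{-\rho^2\beta^2k/512}.$$

For large $k$, these probabilities sum to at most $k^{-20}=L^{-5}$. Outside the two events,

$$\max_{s\in I}\sum_{u=1}^L\sigma_uh_s(u)\ge\langle v,\sigma\rangle+\rho\Gamma(-\sigma)-1\ge\tfrac{\rho\beta}{16}\sqrt{kL}-1\ge2.\qquad∎$$

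**Lemma 3 (Amplification).** *Let $\mathcal H_j^b$ be steerable for $0\le j<T$ and $b=\pm1$. Let $e^0(0),\dots,e^0(T)$ be real numbers with $|e^0(0)|=d>0$. Then one can successively choose $h_j\in\mathcal H_j^{\operatorname{sgn}e(j)}$ so that the solution of (3) has $|e(t)|\ge3d$ for some $1\le t\le T$.*

*Proof.* Suppose instead that every sequence of choices keeps $|e(t)|<3d$ for all $t\le T$. Choose $h_j$ from the permitted family to maximize $\sum_{u=1}^L\sigma_{j+u}h_j(u)$, resolving ties in a fixed order.

By induction, $e(j)$ and $h_j$ depend only on $\sigma_1,\dots,\sigma_{j+L}$. The terms of (3) with $j<t-L$ are therefore independent of $\sigma_t$. For $t\ge1$ this gives

$$\mathbb E|e(t)|\ge\mathbb E[\sigma_te(t)]=\sum_{j=\max(0,t-L)}^{t-1}\mathbb E\big[|e(j)|\,\sigma_th_j(t-j)\big].$$

Put $\lambda=1-L^{-2}$ and $g_j=\sum_{u=1}^{\min(L,T-j)}\lambda^u\sigma_{j+u}h_j(u)$, with $g_T=0$. Multiply the last inequality by $\lambda^t$, sum over $1\le t\le T$, and add $|e(0)|=d$ to both sides. Rearranging yields

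$$d\le\sum_{j=0}^T\lambda^j\,\mathbb E\big[|e(j)|(1-g_j)\big].\tag{5}$$

We always have $1-g_j\le2L$. For $j\le T-L$, the weights $\lambda^u$ change the maximized sum by at most $\sum_{u\le L}u/L^2\le1$. Steerability and a union bound over $b$ then give $\mathbb P(g_j<1)\le2L^{-5}$.

Using $\sum_j\lambda^j\le L^2$ and treating the last $L$ indices separately, we bound the right side of (5) by

$$3d\cdot2L\,\big(2L^{-3}+L\lambda^{T-L}\big)\le d\,\big(12L^{-2}+6L^2e^{1-L}\big)<d.$$

This is a contradiction. ∎

### A.3 From the recursion to the $N$-armed system

Call time $t$ *regular* if, for each $s\in I_t^{+1}\cup I_t^{-1}$, at least $2\kappa N$ arms of $G_t(s)$ are in state $s$. For $t\ge1$, given the past, each such count is a sum of independent indicators with mean at least $4\kappa N$. By Chebyshev's inequality, each $t\ge1$ is regular with probability $1-O(1/N)$.

**Lemma 4 (Doubling).** *There is a constant $C_0\ge1$ with the following property. Condition on the history up to and including the requests at time $t_0$. Suppose that $t_0$ is regular, that it is not a crisis, and that $d=|D(t_0)|\ge\sqrt N$. Then there is a $\theta$-biased rule, used from time $t_0$ on, such that with probability at least $1-C_0N/d^2$, some time $t\in(t_0,t_0+H]$ is a crisis or has $|D(t)|\ge2d$.*

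*Proof.* Shift time so that $t_0=0$. Note that $d<\delta N$.

*Step 1: free runs and branches.* Independently for each arm, generate a *free run*, in which all its requests are granted. For each $j\ge0$, also generate *branch $j$*. This agrees with the free run through the request at time $j$, is overruled at time $j$, and then continues with fresh randomness and all requests granted. Denote the requests in these runs by $\widehat A_i^{\mathrm{fr}}(t)$ and $\widehat A_i^{(j)}(t)$. Put

$$Y_i^j(t)=\widehat A_i^{(j)}(t)-\widehat A_i^{\mathrm{fr}}(t).$$

Let the real arm follow its free run until it is first overruled, say at time $j$. It then follows branch $j$ until it is overruled again, and uses fresh randomness afterwards. The scheduler sees only the real past, so this construction has the correct law.

*Step 2: many wrong requests.* Suppose that at some time $t\in[1,H]$, the free runs make at least $(H+2)\delta N$ wrong requests in expectation. With probability at least $1-1/(\delta^2N)\ge1-N/d^2$, they make at least $(H+1)\delta N$.

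If there is no crisis before $t$, at most $H\delta N$ arms have left their free runs. Then $J(t)\ge\delta N$, so $t$ is a crisis. The uniform rule thus proves the lemma in this case. From now on, assume that the expectation is below $(H+2)\delta N$ at every time in $[1,H]$.

*Step 3: the plan.* For $j<T$ and $s\in I_j^b$, call an arm *eligible for $(j,s)$* if it belongs to $G_j(s)$, is in state $s$ at time $j$, and requests its correct action. Define two events for the free run of arm $i$:

- $E_{ij}(s)$, that it is eligible for $(j,s)$;
- $E_{ij}^b$, that its request at time $j$ has sign $b$.

Put $n_j(s)=\sum_i\mathbb P(E_{ij}(s))$ and $n_j^b=\sum_i\mathbb P(E_{ij}^b)$. Then

$$n_j^b\ge n_j(s)\ge2\kappa N-(H+2)\delta N\ge\kappa N.$$

For $j=0$ this uses regularity and $J(0)<\delta N$. For $j\ge1$ it uses Step 2 and the lower bound $\varepsilon/n$ on transition probabilities. Define

$$h_{j,s}(u)=\frac{1-\rho}{n_j^b}\sum_i\mathbb E\big[Y_i^j(j+u);E_{ij}^b\big]+\frac\rho{n_j(s)}\sum_i\mathbb E\big[Y_i^j(j+u);E_{ij}(s)\big].\tag{6}$$

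We check the hypotheses of Lemma 2. The sequence $h_{j,s}$ lies in $[-1,1]$. Its first term is the same for all $s\in I_j^b$ and serves as $v$.

For $u\le L$, define

$$p_s(u)=\frac1{n_j(s)}\sum_i\mathbb P\big(E_{ij}(s)\text{ holds and }\widehat A_i^{(j)}(j+u)\text{ has sign }-F_s(u)\big).$$

Define $p_s'(u)$ in the same way with the free request in place of the branch request. The second term of (6) equals $-\rho F_s(u)\,(p_s(u)-p_s'(u))$. Lemma 1 gives $\|p_s\|_1\ge\beta L$.

An eligible free run departs from $F_s$ only if it makes a wrong request or suffers one of the probability-$\varepsilon$ redraws. Therefore

$$p_s'(u)\le\frac{L(H+2)\delta N}{\kappa N}+L\varepsilon\le\frac1L.$$

So $\|p_s'\|_1\le1$, and $\{h_{j,s}:s\in I_j^b\}$ is steerable by Lemma 2.

Apply Lemma 3 with $e^0(t)=\sum_i\mathbb E\widehat A_i^{\mathrm{fr}}(t)-N/2$. It provides deterministic states $s_j$, signs $b_j=\operatorname{sgn}e(j)$, and a first time $t^*\le T$ with $|e(t^*)|\ge3d$.

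*Step 4: the rule.* For $j<t^*$, set

$$q_j'=\frac{(1-\rho)|e(j)|}{n_j^{b_j}},\qquad q_j=\frac{\rho|e(j)|}{(1-q_j')\,n_j(s_j)}.$$

Both are at most $3d/(\kappa N)\le1/2$. Draw independent uniform variables $U_i(j),U_i'(j)\in[0,1]$. We use the following two terms both for real arms and for free runs.

- Arm $i$ is *picked* at time $j$ if it is eligible for $(j,s_j)$ and $U_i(j)\le q_j$.
- It is *marked* at time $j$ if it is picked, or if its request has sign $b_j$ and $U_i'(j)\le q_j'$.

If $b_jD(j)>0$, the scheduler overrules picked real arms by hand, stopping when none remain or when it has chosen $\lfloor\theta|D(j)|\rfloor$. Otherwise it chooses none by hand. It completes the overruled set with the remaining oversubscribed arms that have the smallest $U_i'(j)$. From time $t^*$ on, it uses the uniform rule. This rule is $\theta$-biased.

Let $\chi_i(j)$ indicate that the free run of arm $i$ is marked at time $j$. Given all free runs and branches, its conditional mean is

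$$|e(j)|\left(\frac{1-\rho}{n_j^{b_j}}\mathbf 1_{E_{ij}^{b_j}}+\frac\rho{n_j(s_j)}\mathbf 1_{E_{ij}(s_j)}\right).$$

So the expected number of marked free runs is $|e(j)|$. The expected number of picked free runs is $q_jn_j(s_j)\le\theta|e(j)|$. By (3) and (6), the variable

$$\widetilde D(t)=\sum_i\Big(\widehat A_i^{\mathrm{fr}}(t)+\sum_{j<t}\chi_i(j)Y_i^j(t)\Big)-\frac N2\tag{7}$$

has mean $e(t)$ for $t\le t^*$.

*Step 5: the real system follows the plan.* Let $X_0$ be the set of arms for which the event $\{U_i(j)\le q_j\text{ or }U_i'(j)\le q_j'\}$ occurs at two different times $j<t^*$. By the choice of $\delta$,

$$\mathbb E|X_0|\le NT^2\Big(\frac{6d}{\kappa N}\Big)^2\le\eta d.$$

Consider $|X_0|$, the variables $\widetilde D(t)$, and the numbers of marked and of picked free runs at each time. There are at most $3T+2$ of these variables. Each is a sum of $N$ independent terms with range at most $2T$. By Chebyshev's inequality, all are within $\eta d$ of their means with probability at least $1-C_0N/d^2$, where $C_0=(3T+2)T^2/\eta^2$. We work on this event.

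Let $X_t$ consist of $X_0$ together with every arm whose indicator of being overruled differs from $\chi_i(j)$ at some $j<t$. Put $x_t=|X_t|+\eta d$. Then $x_0\le3\eta d$, and $x_t\ge1$ for large $N$.

An arm outside $X_t$ has been overruled at most once before $t$, exactly when its free run was marked. Its real request at time $t$ therefore equals its summand in (7). For any other arm, the two differ by at most $T$. Hence

$$|D(t)-e(t)|\le Tx_t.\tag{8}$$

Now let $t<t^*$ and $i\notin X_t$. If $U_i(t)\le q_t$ or $U_i'(t)\le q_t'$, the arm has no earlier mark and is still on its free run. If neither holds, it is unmarked in both runs. So the real arm is picked or marked at time $t$ exactly when its free run is.

Let $B_t$ be the set of marked real arms. It follows that $\big||B_t|-|e(t)|\big|\le x_t$, and that at most $\theta|e(t)|+x_t$ real arms are picked. We compare $B_t$ with the overruled set $O_t$ in two cases.

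If $b_tD(t)\le0$, then by (8),

$$|O_t\triangle B_t|\le|D(t)|+|e(t)|+x_t=|D(t)-e(t)|+x_t\le(T+1)x_t.$$

If $b_tD(t)>0$, then by (8), at most $(T+1)x_t+1\le(T+2)x_t$ picked arms are not chosen by hand. Let $B_t'\subseteq B_t$ consist of the arms chosen by hand and the arms with a request of sign $b_t$ and $U_i'(t)\le q_t'$. Then $|B_t\setminus B_t'|\le(T+2)x_t$. One of $O_t$ and $B_t'$ contains the other, so

$$|O_t\triangle B_t|\le\big||D(t)|-|B_t'|\big|+(T+2)x_t\le(3T+5)x_t.$$

In both cases $X_{t+1}\subseteq X_t\cup(O_t\triangle B_t)$, which gives $x_{t+1}\le4Tx_t$. By (8),

$$|D(t^*)-e(t^*)|\le3T(4T)^T\eta d\le d.$$

Therefore $|D(t^*)|\ge2d$. ∎

**Lemma 5 (Initial excess).** *For every $K$ there is $p_0>0$ such that, for large $N$ and every $t\ge1$, the following holds. Given the history through the actions at time $t-1$, with probability at least $p_0$, time $t$ is a crisis or $|D(t)|\ge K\sqrt N$.*

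*Proof.* Under this conditioning the arms are independent. Let $\ell_i$ be the probability that arm $i$ makes a wrong request. If $\sum_i\ell_i\ge\varepsilon N/4$, then Chebyshev's inequality gives $J(t)\ge\varepsilon N/8\ge\delta N$ with probability $1-O(1/N)$.

Suppose instead that $\sum_i\ell_i<\varepsilon N/4$. Each action is correct for arm $i$ with probability at least $\varepsilon/2$, so each is requested with probability at least $\varepsilon/2-\ell_i$. Hence

$$\operatorname{Var}D(t)\ge\tfrac12\sum_i(\varepsilon/2-\ell_i)\ge\varepsilon N/8.$$

By the Berry–Esseen theorem, each of the events $\pm(D(t)-\mathbb ED(t))\ge K\sqrt N$ has probability at least $\mathbb P(\mathcal N\ge K\sqrt{8/\varepsilon})-O(1/\sqrt N)$, where $\mathcal N$ is standard normal. The event whose sign agrees with that of $\mathbb ED(t)$ implies $|D(t)|\ge K\sqrt N$. ∎

### A.4 Proof of Theorem 1

*Part (c).* We repeat the argument of [HXCW23] to confirm that it covers history-dependent rules. Given the history and the current actions, the next virtual states are independent with laws $P(W_i(t),\widehat A_i(t),\cdot)$. The virtual processes are thus independent and stationary under every rule, so $\mathbb E|D(t)|\le\sqrt N/2$.

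Let $u_t$ be the expected number of arms whose real and virtual state-action pairs differ. Each such arm has matching states at the next step with probability at least $\varepsilon/n$. Hence

$$u_{t+1}\le(1-\varepsilon/n)u_t+\sqrt N/2.$$

All other arms earn reward $1$. Therefore

$$1\ge V_N^*\ge V_N^{\mathrm{FTVA}}\ge1-nL^2/\sqrt N.\tag{9}$$

*Part (a).* Let $K=\sqrt{3C_0}$. Divide the times $t\ge1$ into phases of length $\Lambda=1+H\lceil\log_2N\rceil$.

If the first time of a phase is regular, is not a crisis, and has $|D|\ge K\sqrt N$, start the rule of Lemma 4. Whenever the excess first doubles, restart that rule, provided the time is regular and not a crisis. At a crisis, at an irregular starting time, or after $H$ steps without doubling, switch immediately to the uniform rule for the rest of the phase. If no start occurs, use the uniform rule throughout the phase. The resulting rule is $\theta$-biased.

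After $j$ doublings we have $|D|\ge2^jK\sqrt N$. Given the event of Lemma 5, the probability that some application of Lemma 4 fails is therefore at most

$$\sum_{j\ge0}\frac{C_0}{4^jK^2}<\frac12.$$

Since $|D|\le N/2$, there are fewer than $\log_2N$ doublings, so all applications fit within the phase. The probability that the phase contains an irregular time is $O(\Lambda/N)$. For large $N$, each phase thus contains a crisis with probability at least $p_0/4$.

Tie-breaking at a crisis is uniform. Each request is then granted with probability at least $1/2$, so the expected number of wrong actions is at least $J/2$. It is also at least $|D|-J$. Hence it is at least $(J+|D|)/5\ge\delta N/5$.

The average reward is consequently at most $1-\delta p_0/(20\Lambda)$, even if it is defined with a limsup. Since $\Lambda=O(\log N)$, comparison with (9) proves part (a).

*Part (b).* Let $\ell=\lfloor\frac14\log_2N\rfloor$, and use periods of length $m+\ell$. In the first $m$ steps of a period, every arm requests a fair coin flip. In the last $\ell$ steps, it requests its correct action.

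Condition on the states at the start of a period. Couple each arm to its free run until it is first overruled. Every free run is redrawn at least once during its first $m$ transitions. Afterwards its track $z$ is a fair sign independent of its position $x$. So in each of the last $\ell$ steps, the free requests are independent fair bits.

Let $v_t$ be the expected number of overrulings in the first $t$ steps of the period. Then $v_m\le m\sqrt N/2$. Only arms that have been overruled can differ from their free runs, so $v_{t+1}\le2v_t+\sqrt N/2$ for $t\ge m$. It follows that

$$v_{m+\ell}\le2^\ell(m+1)\sqrt N/2\le(m+1)N^{3/4}.$$

The expected number of wrong actions per period is at most $mN+v_{m+\ell}$. The optimality gap is therefore at most $(2m+1)/(m+\ell)=O(1/\log N)$. ∎

## B Proofs for uniform tie-breaking

### B.1 Overview

The notation in this appendix is independent of Appendix A. We write $\langle v\rangle$ for the sum of the entries of a vector $v$. Until $\zeta$ is fixed, $C$ denotes constants that depend only on the instance and $\bar\pi$.

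Let $x(s)$ and $z(s)$ be the fractions of all arms that are engaged in state $s$ and resting in state $s$. The vector $x$ always vanishes outside the support of $\mu$.

We first describe the mean-field map $\Phi(x,z)=(x',z')$, which replaces each random stage by its mean. The excess per arm is

$$e=\sum_sx(s)\big(\bar\pi(1\mid s)-\alpha\big).$$

A total mass $|e|$ is overruled, in equal proportion throughout the oversubscribed side. Let $d\le|e|$ be the engaged part of this mass. Let $\tilde x$ and $\tilde z$ be the engaged and resting vectors after the transition and before re-engagement. Then

$$\|\tilde x-x\bar P\|_1=d,\qquad\|\tilde z-zQ\|_1\le2|e|,\qquad\langle\tilde z\rangle=\langle z\rangle+d,\tag{10}$$

$$x'=\tilde x+\zeta\,\phi\circ\tilde z,\qquad z'=\tilde z-\zeta\,\phi\circ\tilde z.\tag{11}$$

For $v$ supported on the support of $\mu$, define the seminorm $\chi$ by

$$\chi(v)^2=\sum_{s:\mu(s)>0}\frac{(v(s)-\langle v\rangle\mu(s))^2}{\mu(s)}.$$

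It vanishes exactly on multiples of $\mu$. Feasibility of $\bar\pi$ and Cauchy–Schwarz give $|e|\le\chi(x)$.

### B.2 Lemmas and the proof of Theorem 2

**Lemma 6 (Uniform overruling reduces the deviation).** *We have $\chi(\tilde x)^2\le\chi(x)^2-d^2$.*

*Proof.* By symmetry, assume $e\ge0$. Let $(S,A)$ have law $y(s,a)=\mu(s)\bar\pi(a\mid s)$, and let $S'\sim P(S,A,\cdot)$. Then $S'$ has law $\mu$.

For a vector $g$ on the support of $y$, put $f_g=g(S,A)/y(S,A)$ and $g_1=\sum_sg(s,1)$. The law of total variance gives

$$\operatorname{Var}f_g=\mathbb E\operatorname{Var}(f_g\mid A)+\frac{(g_1-\alpha\langle g\rangle)^2}{\alpha(1-\alpha)}.\tag{12}$$

Take $g(s,a)=x(s)\bar\pi(a\mid s)$. Then $\operatorname{Var}f_g=\chi(x)^2$ and $g_1-\alpha\langle g\rangle=e$.

Overruling multiplies $g(\cdot,1)$ by a constant in $[0,1]$, producing a vector $\tilde g$. The first term of (12) does not increase. In the second term, $e$ becomes $e-(1-\alpha)d$. Since $0\le d\le e$, that term falls by

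$$\frac{d\,\big(2e-(1-\alpha)d\big)}{\alpha}\ge d^2.$$

Finally, $\tilde x(S')/\mu(S')=\mathbb E[f_{\tilde g}\mid S']$. Jensen's inequality gives $\chi(\tilde x)^2\le\operatorname{Var}f_{\tilde g}$. ∎

**Lemma 7 (Global contraction).** *There is a Lipschitz function $\Psi\ge0$ such that $\|x-\mu\|_1+\langle z\rangle\le C\Psi(x,z)$ and, for all sufficiently small $\zeta$,*

$$\Psi(\Phi(x,z))\le(1-\zeta/2)\,\Psi(x,z).$$

*Proof.* We first treat the engaged arms. Let $W(v)=\sum_{t\ge0}\chi(v\bar P^t)^2$, a quadratic form of the kind used in [HXCW24a]. Geometric convergence gives $\chi^2\le W\le C\chi^2$. Also $W(v\bar P)=W(v)-\chi(v)^2$. By (10), for some constant $C_1$,

$$W(\tilde x)\le W(x)-\chi(x)^2+C\chi(x)d+Cd^2\le W(x)-\tfrac12\chi(x)^2+C_1d^2.$$

Define the seminorm $\|v\|_*=(W(v)+C_1\chi(v)^2)^{1/2}$. Lemma 6 yields

$$\|\tilde x\|_*^2\le\|x\|_*^2-\tfrac12\chi(x)^2.$$

For the resting arms, define the seminorm

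$$\|v\|_Q=\sum_{t\ge0}\|(v-\langle v\rangle\nu)Q^t\|_1.$$

It lies between $\|v-\langle v\rangle\nu\|_1$ and a constant multiple of that quantity. Moreover, $\|vQ\|_Q=\|v\|_Q-\|v-\langle v\rangle\nu\|_1$. So there is a constant $\lambda\in(0,1)$ such that

$$\|\tilde x\|_*\le(1-\lambda)\|x\|_*,\qquad\|zQ\|_Q\le(1-\lambda)\|z\|_Q.$$

Write $F=\|x\|_*$, $G=\|z\|_Q$ and $R=\langle z\rangle$. From (10) and $|e|\le F$,

$$\|\tilde z\|_Q\le(1-\lambda)G+CF,\qquad\langle\tilde z\rangle\le R+F.$$

Because $\phi\circ\nu=\mu$, we also have

$$\|\phi\circ\tilde z-\langle\tilde z\rangle\mu\|_1\le C\|\tilde z\|_Q.$$

Substitute these bounds into (11) and use $\|\mu\|_*=0$. For a constant $C_2$ independent of $\zeta$, the values $F',G',R'$ at $(x',z')$ satisfy

$$\begin{aligned}
F'&\le(1-\lambda)F+C_2\zeta(F+G),\\
G'&\le(1-\lambda)G+C_2F+C_2\zeta R,\\
R'&\le(1-\zeta)R+C_2F+C_2\zeta G.
\end{aligned}$$

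Set $K=2(C_2+2C_2^2)/\lambda$ and $\Psi=KF+G+2C_2R$. Then

$$\Psi'-\Psi\le-\big(\tfrac\lambda2-C_2\zeta\big)KF-\big(\lambda-KC_2\zeta-2C_2^2\zeta\big)G-C_2\zeta R.$$

For small $\zeta$, the right side is at most $-\zeta\Psi/2$. The function $\Psi$ is Lipschitz because it is a sum of seminorms and a linear function. Finally, $\|x-\mu\|_1\le\chi(x)+R\le F+R$. ∎

*Proof of Theorem 2.* Fix $\zeta$ as in Lemma 7, and let $(x_t,z_t)$ be the random fractions at time $t$. We claim that

$$\mathbb E\big\|(x_{t+1},z_{t+1})-\Phi(x_t,z_t)\big\|_1\le C/\sqrt N.\tag{13}$$

We check the three random stages in turn.

1. Given the configuration, requests are independent. So the fraction of arms of each type (state, bit, request) has variance at most $1/N$.
2. Given the requests, let $f_a$ be the fraction requesting $a$, and put $\alpha_1=\alpha$ and $\alpha_0=1-\alpha$. Each request for $a$ is overruled with probability $1-\alpha_a/\max(\alpha_a,f_a)$, which is Lipschitz in $f_a$. The overruled count of each type is hypergeometric, so the corresponding fraction has variance at most $1/N$.
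3. Given the actions, the arms update their states and bits independently. This again contributes variance at most $1/N$ to each fraction.

The conditional mean of each stage is a Lipschitz function of the preceding fractions, and these functions compose to $\Phi$. This proves (13).

Lemma 7 and (13) give

$$\mathbb E\Psi(x_{t+1},z_{t+1})\le(1-\zeta/2)\,\mathbb E\Psi(x_t,z_t)+C/\sqrt N.$$

Hence $\limsup_t\mathbb E\Psi(x_t,z_t)\le2C/(\zeta\sqrt N)$.

Given $(x_t,z_t)$, the expected overruled fraction is at most $\|x_t-\mu\|_1+1/\sqrt N$. The expected reward per arm therefore differs from $V_1^{\bar\pi}$ by at most

$$C\big(\|x_t-\mu\|_1+\langle z_t\rangle+1/\sqrt N\big)\le C\big(\Psi(x_t,z_t)+1/\sqrt N\big).$$

Taking expectations and averaging over time proves the conversion bound. The bound on the optimality gap follows from $V_N^*\le V_1^{\bar\pi^*}$. ∎
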